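# When Does Jacobian Regularization Stabilize Multi-Step Reasoning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Input noise, Jacobian penalties and quantization noise are used to keep errors from compounding in autoregressive models. They act on one step at a time, while stability is a property of the whole chain. We determine when such a local penalty gives global stability.

First, suppose the attention mask never returns to a token it has dropped and reads each token at most $w$ times. For every smooth task with $T$ steps, an exact model whose Jacobians have least Frobenius norm amplifies errors at most $1+L\min\{w,\sqrt T\}$ times as much as any other $L$-Lipschitz exact model. No step needs to be a contraction, and the factor is tight up to a constant. We also prove a nonlinear version for training on finitely many examples with a finite noise level.

Second, among masks given by a fixed set of lags, a guarantee independent of $T$ is possible exactly for the lag sets $\{q,2q,\dots,kq\}$. For every other lag set, every local training rule amplifies errors exponentially on some task that has a stable solution.

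Finally, for every $p\ne2$, an $\ell_p$ penalty can create exponential amplification in a task that needs no feedback at all. In the standard noise model of quantization-aware training, this separates root-mean-square scaling from mean-absolute and maximum-absolute scaling.

## 1 Introduction

A model that reasons in many steps reads its own earlier outputs, so an error in one step becomes an input error for later steps. Supervised training shows the model only correct prefixes and leaves its response to such errors undetermined. In this work, we ask whether penalizing the sensitivity of each step separately is enough to control the whole chain.

Li, Zhang, Duan and Zhang [1] bound the inference error by a sum, over paths, of products of input Jacobian norms. They propose quantization-aware training to reduce this quantity, state its regularizing effect as a hypothesis, and support the hypothesis with experiments. Input noise serves the same purpose in learned simulators. Wikner et al. [2] stress that the usual explanation of its effect is heuristic, because it concerns the teacher-forced system and not the system that runs on its own outputs. Tomonaga and Doya [3] repeat this caveat.

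There are two obstacles to a proof. The first is that fitting the data fixes each Jacobian in the directions along which the data vary. The norms may therefore exceed one under any penalty. The second is that smaller Jacobians can make a model less stable. Consider the task

$$y_t=\tfrac18\,(8x_t+7x_{t+1}+6x_{t+2}+5x_{t+3}), \tag{1}$$

where $x_1,x_2,\dots$ are scalar prompt tokens. This formula reads no earlier step, so errors do not propagate. Now let each step read all earlier tokens, and minimize the sum of its Jacobian norms over those tokens. The unique exact minimizer for $t\ge2$ is

$$y_t=\tfrac87\,y_{t-1}-\tfrac87\,x_{t-1}+\tfrac1{56}\,x_{t+1}+\tfrac1{28}\,x_{t+2}+\tfrac58\,x_{t+3}. \tag{2}$$

It multiplies an error in the first step by $(8/7)^{T-1}$.

We first prove that the Frobenius penalty cannot fail in this way under full attention, sliding windows, or any fixed cache eviction schedule (Theorems 3.1 and 3.2). The regularized model is nearly as stable as every exact Lipschitz model, although training never sees a rollout. The proof tracks the distance from the generated context to the set of correct contexts. We show that this distance is dissipated as old tokens leave the context.

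We then show that the attention mask decides whether such a guarantee is possible (Theorem 3.4). With lags $\{1,2,3\}$, minimum-norm regression is always nearly optimal. With lags $\{1,3\}$, every per-step regularizer can be exponentially unstable. Lastly, we apply the analysis to quantization (Section 4).

**Summary of contributions.** We give a tight comparison between the Frobenius-regularized model and all other exact models, with a version for finite noise and finite data. We classify the lag sets for which local training can give stability. We show that, for linear steps in the pseudo-quantization noise model, the effect hypothesized in [1] depends on how the quantizer sets its scale.

## 2 Preliminaries

A prompt $x\in\Omega$ is a list of real vectors, called tokens. A task assigns to it the correct steps $y_1(x),\dots,y_T(x)\in\mathbb R^d$. A *mask* specifies the set $V_t$ of positions that step $t$ reads, among the prompt and the earlier steps. The *view* $z_t(x)$ concatenates the correct tokens at those positions. We write $M_t=\{z_t(x):x\in\Omega\}$ for the set of correct views.

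Group the prompt tokens by the step at which they are first read. We assume that $\Omega$ is the product of the ranges of these groups. This is no restriction when step 1 reads the whole prompt.

A model $f=(f_1,\dots,f_T)$ generates $\hat y_t=f_t(\hat z_t)$, where $\hat z_t$ is the view formed from the prompt and the generated steps. It is an *interpolant* if $f_t(z_t(x))=y_t(x)$ for all $x$ and $t$. A task is *linear* if $\Omega$ is a linear space and each $y_t$ is linear. In that case we draw the prompt from the standard Gaussian law on $\Omega$.

**Definition 2.1 (Contiguous mask).** A mask is *contiguous with lifetime $w$* if each position is read during a single interval of at most $w$ steps. For the output of step $t$, this interval must be empty or begin at $t+1$.

Full attention is contiguous with $w=T$. A sliding window of width $w$ is contiguous with lifetime $w$.

In statements about derivatives, the factors of $\Omega$ are $C^1$ manifolds, and the task and the models are $C^1$. Let $J_t^f(x)$ be the Jacobian of $f_t$ at $z_t(x)$.

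**Definition 2.2 (Amplification).** Given errors $e_1,\dots,e_T$, let $\delta$ vanish on the prompt and satisfy
$$\delta_t=J_t^f(x)\,\delta_{V_t}+e_t. \tag{3}$$
The *amplification* $A(f,x)$ is the largest value of $\max_t\|\delta_t\|$ subject to $\|e_t\|\le1$ for all $t$. We write $A(f)$ when it does not depend on $x$.

Expanding (3) over paths gives $A(f,x)\le1+\max_t\sum_{i<t}\rho_i^{(t)}$, where $\rho_i^{(t)}$ is the factor of [1]. The gap can be exponential. For example, $y_t=1.8y_{t-1}-0.81y_{t-2}$ has bounded amplification, since its characteristic polynomial is $(\lambda-0.9)^2$.

For errors of finite size, we call an interpolant $g$ *$(A,R)$-stable* if, for every prompt, every $\eta\le R$ and every sequence $\hat y$,
$$\max_t\|\hat y_t-g_t(\hat z_t)\|\le\eta\quad\Longrightarrow\quad\max_t\|\hat y_t-y_t(x)\|\le A\eta .$$

By the chain rule, the Jacobian $J$ of step $t$ of any interpolant satisfies $J\,Dz_t(x)=Dy_t(x)$.

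**Definition 2.3 (Flat interpolant).** An interpolant is *flat at $x$* if, for every $t$, its Jacobian has the least Frobenius norm among the solutions of this equation.

For a linear task, minimum-norm least squares gives a flat interpolant. More generally, suppose each $M_t$ is an embedded $C^2$ manifold whose tangent space is the range of $Dz_t(x)$. Composing any interpolant with the nearest-point projection onto $M_t$ then makes it flat everywhere. Hence any interpolant attaining a finite minimum of $\mathbb E\sum_t\|J_t^f(x)\|_F^2$ is flat at almost every prompt.

**Problem statement.** Suppose that a task has a stable interpolant. The data do not identify it, because all interpolants agree on correct views. We ask when a per-step regularizer selects a model of comparable stability.

**Notations.** We use $\|\cdot\|$ for the Euclidean and spectral norms. Throughout,
$$\kappa=\min\{w,\sqrt T\}.$$

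## 3 Theoretical Analysis

We first prove stability for contiguous masks. We then show that gaps in the mask defeat every local training rule.

### 3.1 Error Amplification under Frobenius Regularization

**Theorem 3.1.** *Let the mask be contiguous with lifetime $w$, and let $f$ be flat at $x$. For every interpolant $g$, with $L=\max_t\|J_t^g(x)\|$,*
$$A(f,x)\le(1+L\kappa)\,A(g,x). \tag{4}$$
*Conversely, for all $w\ge2$ and $T\ge1$, some linear task with such a mask has an interpolant $g$ with $A(g)=1$ and $L=\kappa$, while its flat interpolant has $A(f)\ge L\kappa/24$.*

Let $u_t$ be the part of the error in the view that is orthogonal to the data. A flat model ignores $u_t$, so its next output is consistent with the nearest correct view. Injected errors increase $\|u_t\|^2$, while refitting and dropping tokens decrease it. After $w$ steps, every position that carried $u_t$ has been dropped. We show that this forces
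$$\|u_{t+w}\|^2\le(1-1/w)\,\|u_t\|^2+w\max_s\|e_s\|^2 .$$
Thus $u_t$ stays bounded. A rollout of $f$ is then a slightly perturbed rollout of every Lipschitz interpolant at once, including the most stable one. The full proof is in Appendices A.1 and A.2.

**Examples.** With a sliding window, the factor in (4) is at most $1+Lw$ for every length $T$. With full attention, take $g$ to compute every step directly from the prompt. Then $A(g,x)=1$, and
$$A(f,x)\le1+\sqrt T\,\max_t\|Dy_t(x)\|.$$
This bound depends on how sensitive the correct steps are to the prompt. It does not depend on the stability of the algorithm that produced them.

We next remove the linearization. Given training prompts $x^1,\dots,x^n\in\Omega$ and $\sigma>0$, let $f^\sigma$ be the continuous minimizer, over all models, of the noise-injected loss
$$\frac1n\sum_{j=1}^n\sum_{t=1}^T\mathbb E_{\xi\sim\mathcal N(0,I)}\big\|f_t\big(z_t(x^j)+\sigma\xi\big)-y_t(x^j)\big\|^2. \tag{5}$$

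A closed set has *reach* at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point in it. Closed convex sets and compact $C^2$ submanifolds have positive reach.

**Theorem 3.2.** *Let the mask be contiguous with lifetime $w$, and let $g$ be an interpolant whose steps are $L$-Lipschitz, with $L\ge1$. Suppose that each $M_t$ has reach at least $\tau$, and that each of its points is within $r$ of a training view $z_t(x^j)$. Let $\varepsilon\ge0$ and assume*
$$\varepsilon_*:=2\varepsilon+4L\sigma\sqrt{\log n}+9\kappa L^2r\le\frac{\tau}{4\kappa}.$$
*Then the following hold for every prompt $x\in\Omega$ and every sequence with $\|\hat y_t-f^\sigma_t(\hat z_t)\|\le\varepsilon$ for all $t$.*

1. *For all $t$, $\operatorname{dist}(\hat z_t,M_t)\le\sqrt2\,\kappa\,\varepsilon_*$.*
2. *If $g$ is $(A,R)$-stable and $3L\kappa\varepsilon_*\le R$, then $\max_t\|\hat y_t-y_t(x)\|\le3AL\kappa\,\varepsilon_*$.*

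The proof is in Appendix A.3. Part 1 assumes no stability, so it also covers chaotic dynamics. With a fixed window, noise training keeps the rollout near the correct views for arbitrarily many steps. This is the behavior that the heuristic of [2] predicts, established here for unrestricted models with a finite window.

The horizon enters the sample size only through a logarithm. Suppose every ball of radius $r/4$ centered on $M_t$ has probability at least $\mu_0$ under the law of $z_t$. A maximal disjoint family of such balls has at most $1/\mu_0$ members, and their centers form an $r/2$-net. By a union bound, $n\ge\mu_0^{-1}\log(T/(\mu_0\eta))$ independent prompts meet the covering condition with probability at least $1-\eta$.

### 3.2 Attention Masks with Gaps

Let $S$ be a finite nonempty set of positive integers. The *lag mask* $S$ lets step $t$ read the steps $t-j$ with $j\in S$ and $j<t$. The first $\max S$ steps also read the prompt.

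**Definition 3.3 (Local rule).** A *$K$-local rule* returns a $C^1$ interpolant. It chooses $f_t$ using only $t$, $T$, the mask, and the joint law of $(z_s,y_s)$ for $|s-t|\le K$.

Minimizing any sum of per-step penalties over all interpolants, with ties broken step by step, is a $0$-local rule. The penalty may use any norm and derivatives of any order. A local rule has unlimited data and computation.

**Theorem 3.4.** *Suppose $S$ is not of the form $\{q,2q,\dots,kq\}$, and fix $K$. There are constants $c,C>0$, depending only on $S$ and $K$, with the following property. For every $K$-local rule and every $T$, there is a linear task with $d=3$ such that:*

1. *some linear interpolant $g$ has $\max_t\|J_t^g\|\le C$ and $A(g)\le C$;*
2. *the interpolant $f$ returned by the rule has $\mathbb E_x\,A(f,x)\ge c\exp(cT)$.*

The correct steps of our task satisfy a linear relation among $\max S$ consecutive tokens. Violations of this relation grow exponentially. Because a lag is missing, no single view contains all of these tokens. The task periodically reveals one of the two components of the violation, and rotates the components between these occasions. A model that knows the rotations can cancel the violation. A local rule does not know the last rotation at the steps where a component is revealed. The full proof is in Appendix A.4.

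Call $S$ *safe* if some local rule has the following guarantee on linear tasks. Whenever a task has a linear interpolant with Jacobian norms and amplification at most $B$, the rule's expected amplification is bounded in terms of $B$, uniformly in $T$.

**Corollary 3.5.** *A lag set is safe if and only if it equals $\{q,2q,\dots,kq\}$ for some $q$ and $k$. In that case, minimum-norm least squares satisfies (4) with $\kappa$ replaced by $k$.*

**Comparison with prior work.** The closest result we know is due to Kumaresan [4]. For a noiseless sum of exponentials, the extraneous zeros of the minimum-norm linear predictor lie inside the unit circle. Theorem 3.1 is a quantitative form of this phenomenon for nonlinear, vector-valued and time-varying tasks. It is also known that fits on a subset of lags [5] and fits in non-Euclidean norms [6] lack the usual stability guarantee of least squares. Those results concern particular estimators, whereas Theorem 3.4 covers every local rule and every lag set outside the safe family. The bounds of [1, 7] take the Jacobian norms or Lipschitz constants of the learned model as given. Ours derive its stability from the training objective.

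## 4 Implications for Training Methods

**(1) The scale of the weight quantizer.** Consider a linear task with scalar steps and linear models $f_t(z)=\langle\theta_t,z\rangle$. As in [1], we use the pseudo-quantization noise model [8], which treats rounding as independent mean-zero noise on the weights.

A quantizer usually sets its grid size from the weights. We take the noise variance to be $\alpha^2\|\theta_t\|_p^2$, where a small $\alpha$ means a fine grid. The values $p=1,2,\infty$ correspond to mean-absolute, root-mean-square and maximum-absolute scaling. The expected loss of step $t$ is
$$\mathbb E\big(\langle\theta_t,z_t\rangle-y_t\big)^2+\alpha^2\|\theta_t\|_p^2\;\mathbb E\|z_t\|^2. \tag{6}$$

**Theorem 4.1.**

1. *Let $p=2$, and let the task have a contiguous mask, an interpolant, and $\mathbb E\|z_t\|^2>0$ for all $t$. As $\alpha\to0$, the minimizer of (6) converges to the flat interpolant, which satisfies (4).*
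2. *For each $p\in[1,\infty]\setminus\{2\}$, there are $w$, $\alpha_0>0$ and $\beta_0>1$ with the following property. For every $T$, some task with a contiguous mask of lifetime $w$ has an interpolant with $A(g)=1$ and Jacobians bounded independently of $T$. Yet for $0<\alpha<\alpha_0$, every minimizer of (6) has $A(f)\ge\beta_0^{T-1}$.*
3. *For $p=1$, task (1) and full attention, the minimizers converge to (2) as $\alpha\to0$.*

Quantization noise can therefore create exponential amplification. In this model, root-mean-square scaling is the only $\ell_p$ scaling with a general guarantee.

**(2) Quantizing the tokens.** Quantizing the tokens gives a guarantee for any trained model in terms of its loss. Let $Q$ take finitely many values and move each correct token by at most $\Delta$. Let $p_t$ be the conditional law of $Q(y_t)$ given the quantized view, and let $\hat p_t$ be a model of it. The total excess cross-entropy is
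$$\mathcal E=\sum_t\mathbb E\,\mathrm{KL}(p_t\,\|\,\hat p_t).$$

**Proposition 4.2.** *Let the mask be contiguous, with at most $k$ tokens in each view, and let the prompt groups be independent. Suppose some $L$-Lipschitz interpolant is $(A,R)$-stable, with $(1+2L\sqrt k)\Delta\le R$. With probability at least $\exp(-\mathcal E)$ over the prompt and the sampling, a chain sampled from $\hat p$ satisfies*
$$\max_t\|\hat y_t-y_t(x)\|\le A\,(1+2L\sqrt k)\,\Delta .$$

The excess is measured against the best predictor with the same mask. This matters because quantization can make a step statistically dependent on tokens outside its view.

**(3) More noise on older tokens.** The *age* of a position at step $t$ is the number of earlier steps that read it. For $w\ge2$, multiply the squared Frobenius norm of each Jacobian block by $(1-1/w)^{-\text{age}}$. This is the penalty for input noise whose variance grows with age.

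**Proposition 4.3.** *If flatness is defined by this weighted penalty, then (4) holds with $\kappa$ replaced by $\sqrt{3w}$.*

The weights all lie between 1 and 3. By the lower bound in Theorem 3.1, they still improve the worst-case factor from order $Lw$ to order $L\sqrt w$.

## 5 Related Work

**Error amplification in reasoning.** Li et al. [1] and Zhang et al. [7] bound the inference error by amplification factors. Convergence of training to a stable solution has been analyzed for specific architectures and tasks, such as in-context regression [1, 9]. We allow general tasks and study the minimizers of the objective.

**Noise and Jacobian penalties.** Bishop [10] related small input noise to a Jacobian penalty, and Alain and Bengio [11] showed that denoisers move points toward the data. This explains the case in which each step reads only its predecessor. Longer views need a further argument, because old errors remain in the context and are read again. Recent work derives and tests Jacobian-based objectives for learned dynamics [2, 3, 12, 13].

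**Imitation learning and estimation.** Foster et al. [14] obtain horizon-free guarantees from the logarithmic loss. Simchowitz et al. [15] prove exponential compounding for continuous actions under unknown dynamics. Our lower bound has no unknown environment and is caused by the mask. Proposition 4.2 uses the classical gluing of consistent marginals [16], and its Markov case is close to the replica argument of Block et al. [17]. The discounting in Proposition 4.3 is familiar from moving horizon estimation [18].

## 6 Conclusion

Under a contiguous mask, the Frobenius penalty gives the learned model the stability of any exact Lipschitz model, up to a tight factor. For a fixed window, that factor does not grow with the length of the chain. The guarantee fails for every other $\ell_p$ penalty, and no local rule achieves it on a lag set other than $\{q,2q,\dots,kq\}$.

## A Complete Proofs

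Appendix A.1 proves two lemmas used in the upper bounds. Appendices A.2–A.4 prove the results of Section 3, and Appendices A.5–A.6 prove those of Section 4.

### A.1 Two Lemmas on Contiguous Masks

We regard views and errors as vectors indexed by all positions, extended by zero. In particular, $e_t$ is supported on position $t$.

**Lemma A.1.** *Let the mask be contiguous with lifetime $w$, and let $c\in(0,1]$. Let $u_t$ be supported on $V_t$, with $u_1=0$, and put $d_t=u_t+e_t-u_{t+1}$. Suppose that for all $t<t_0$ we have $\|e_t\|\le\varepsilon$ and*
$$\|u_{t+1}\|^2+c\|d_t\|^2\le\|u_t\|^2+\|e_t\|^2. \tag{7}$$
*Then $\|u_t\|\le\kappa\varepsilon/\sqrt c$ for all $t\le t_0$.*

*Proof.* Summing (7) gives $\|u_t\|^2\le(t-1)\varepsilon^2$. It remains to prove $\|u_t\|^2\le w^2\varepsilon^2/c$, which we now know for $t\le w$.

Let $t+w\le t_0$. By telescoping,
$$\sum_{s=t}^{t+w-1}d_s=u_t+\sum_{s=t}^{t+w-1}e_s-u_{t+w}.$$
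The set $V_t$ contains no step $s\ge t$. It is also disjoint from $V_{t+w}$, since a common position would be read $w+1$ times. So the restriction of the right-hand side to $V_t$ is $u_t$. By Cauchy–Schwarz,
$$\|u_t\|^2\le\Big\|\sum_{s=t}^{t+w-1}d_s\Big\|^2\le w\sum_{s=t}^{t+w-1}\|d_s\|^2 .$$
Summing (7) over the same steps gives
$$\|u_{t+w}\|^2\le(1-c/w)\|u_t\|^2+w\varepsilon^2 .$$
This inequality preserves the bound $w^2\varepsilon^2/c$. ∎

**Lemma A.2.** *Let the mask be contiguous and let $g$ be an interpolant. Fix a prompt $x$, any sequence $\hat y$, and points $\pi_t\in M_t$. Put $u_t=\hat z_t-\pi_t$ and $e_t=\hat y_t-g_t(\pi_t)$. For $t<T$, there is $m\in M_{t+1}$ such that $\hat z_{t+1}-m$ is the restriction of $u_t+e_t$ to $V_{t+1}$. If, for some $c\in(0,1]$,*
$$\|\hat z_{t+1}-m\|^2\ge\|\hat z_{t+1}-\pi_{t+1}\|^2+c\|m-\pi_{t+1}\|^2, \tag{8}$$
*then (7) holds at step $t$.*

*Proof.* Write $\pi_t=z_t(x')$. Let $x''\in\Omega$ agree with $x'$ on the prompt tokens read in steps $1,\dots,t$, and with $x$ on the others. Since an interpolant exists, the first $t$ correct steps depend only on the former tokens. Hence $z_t(x'')=\pi_t$ and $y_t(x'')=g_t(\pi_t)$.

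By contiguity, every position in $V_{t+1}$ lies in $V_t$, equals $t$, or is a prompt position read for the first time. On these three kinds of position, $\hat z_{t+1}-z_{t+1}(x'')$ equals $u_t$, $e_t$ and $0$, respectively. So we may take $m=z_{t+1}(x'')$.

Let $b$ be the part of $u_t+e_t$ outside $V_{t+1}$. Then $d_t=b+(\pi_{t+1}-m)$, and the two terms are orthogonal. Since $u_t\perp e_t$, inequality (8) gives
$$\|u_t\|^2+\|e_t\|^2=\|b\|^2+\|\hat z_{t+1}-m\|^2\ge\|u_{t+1}\|^2+c\|d_t\|^2. \qquad∎$$

### A.2 Proof of Theorem 3.1

**Upper bound.** Let $P_t$ be the orthogonal projection onto the range of $Dz_t(x)$. The constraint in Definition 2.3 says that $JP_t=J_t^gP_t$. Since $\|J\|_F^2=\|JP_t\|_F^2+\|J(I-P_t)\|_F^2$, flatness gives $J_t^f=J_t^gP_t$.

The derivative of the task at $x$ is a linear task with the same mask. Its prompt space is the product of the tangent spaces, its view sets are the ranges of the $P_t$, and $(J_t^g)_t$ is an interpolant for it.

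Let $\delta$ solve (3) with $\|e_t\|\le1$. Apply Lemma A.2 to this linear task, with the zero prompt, the sequence $\delta$, and $\pi_t=P_t\delta_{V_t}$. The errors in that lemma are exactly the $e_t$ of (3). Inequality (8) holds with $c=1$ by Pythagoras. Lemma A.1 therefore gives $\|u_t\|\le\kappa$ for $u_t=(I-P_t)\delta_{V_t}$. Finally,
$$\delta_t=J_t^g\,\delta_{V_t}+\big(e_t-J_t^gu_t\big).$$
This is recursion (3) for $g$, with errors of norm at most $1+L\kappa$. Inequality (4) follows.

**Lower bound.** We use a family of tasks that reappears in Appendix A.5. Take reals $b_1,\dots,b_{w-1}$, put $b_0=b_w=0$, and set
$$y_t=\sum_{k=1}^{w-1}b_k\,x_{t+w-k}. \tag{9}$$
Step $t$ reads $x_t,\dots,x_{t+w-1}$, and also $y_{t-1}$ if $t\ge2$. This mask is contiguous with lifetime $w$. Formula (9) is an interpolant $g$ with $A(g)=1$ and $L=\|b\|$. For $t\ge2$, the linear interpolants of step $t$ are exactly
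$$y_t=\beta\,y_{t-1}+\sum_{k=1}^{w}(b_k-\beta b_{k-1})\,x_{t+w-k},\qquad\beta\in\mathbb R. \tag{10}$$
The flat one has $\beta=\sum_kb_kb_{k-1}/(1+L^2)$.

Choose $b_k$ proportional to $\sin(\pi k/w)$, with $L=\kappa$. The identity $b_{k-1}+b_{k+1}=2\cos(\pi/w)\,b_k$ gives $\sum_kb_kb_{k-1}=L^2\cos(\pi/w)$. Hence $\beta\ge0$, and since $L\le w$,
$$1-\beta=\frac{1+L^2(1-\cos(\pi/w))}{1+L^2}\le\frac{1+\pi^2/2}{L^2}\le\frac6{L^2}.$$
By Bernoulli's inequality, $\beta^j\ge1/2$ for $0\le j\le L^2/12$. All these $j$ are less than $T$, so $A(f)=\sum_{j<T}\beta^j\ge L^2/24=L\kappa/24$. ∎

### A.3 Proof of Theorem 3.2

We use Theorem 4.8(7) of [19]. If $M$ has reach at least $\tau$, and $z$ is at distance $D<\tau$ from $M$ with nearest point $\pi$, then
$$\langle z-\pi,\,m-\pi\rangle\le\frac{D\,\|m-\pi\|^2}{2\tau}\qquad\text{for all }m\in M.$$
Expanding the square shows that, for $D\le\tau/2$,
$$\|z-m\|^2\ge D^2+\tfrac12\|m-\pi\|^2. \tag{11}$$

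**(1) The minimizer is close to a projection.** Write $z^j=z_t(x^j)$. The minimizer of (5) is the conditional mean of the label given the noisy view:
$$f_t^\sigma(z)=\sum_jp_j\,g_t(z^j),\qquad p_j\propto\exp\big(-\|z-z^j\|^2/2\sigma^2\big).$$
Let $z$ be at distance $D\le\tau/2$ from $M_t$, with nearest point $\pi$. Some training view is within $D+r$ of $z$, so
$$\|z-z^j\|^2\le(D+r)^2+2\sigma^2\log(1/p_j)\qquad\text{for every }j.$$
Average this with the weights $p_j$, bound the entropy by $\log n$, and apply (11). We obtain
$$\sum_jp_j\|z^j-\pi\|^2\le4Dr+2r^2+4\sigma^2\log n.$$
Since $g_t$ is $L$-Lipschitz,
$$\|f_t^\sigma(z)-g_t(\pi)\|\le2L\sqrt{Dr}+\sqrt2\,Lr+2L\sigma\sqrt{\log n}. \tag{12}$$

**(2) Induction along the rollout.** Let $\pi_t$ be a nearest point of $M_t$ to $\hat z_t$, and define $u_t$ and $e_t$ as in Lemma A.2. Then $u_1=0$. Assume that $\|e_s\|\le\varepsilon_*$ and that (7) holds with $c=1/2$ for all $s<t$. By Lemma A.1,
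$$D:=\|u_t\|\le\sqrt2\,\kappa\varepsilon_*\le\tau/2 .$$
The inequality of arithmetic and geometric means gives $2L\sqrt{Dr}\le\varepsilon_*/2+2\sqrt2\,\kappa L^2r$. So (12) yields
$$\|e_t\|\le\frac{\varepsilon_*}2+\varepsilon+2L\sigma\sqrt{\log n}+3\sqrt2\,\kappa L^2r\le\varepsilon_* .$$
If $t<T$, the first part of Lemma A.2 now gives
$$\operatorname{dist}(\hat z_{t+1},M_{t+1})\le\|u_t+e_t\|\le\sqrt3\,\kappa\varepsilon_*\le\tau/2 .$$
Thus (11) implies (8) with $c=1/2$, and (7) holds at step $t$. This completes the induction and proves part 1.

**(3) Comparison with $g$.** For every $t$,
$$\|\hat y_t-g_t(\hat z_t)\|\le\|e_t\|+L\|u_t\|\le3L\kappa\varepsilon_*.$$
Part 2 follows from the definition of $(A,R)$-stability. ∎

### A.4 Proofs of Theorem 3.4 and Corollary 3.5

Assume first that $\gcd S=1$, and write $w=\max S$. By hypothesis, $S$ omits at least one of $1,\dots,w$. The *window at time $t$* consists of the positions $t-w+1,\dots,t$.

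**(1) A relation that no view contains.** For $\lambda\ge1$, consider the recurrence
$$\zeta_t=\sum_{j\in S}c_j\,\zeta_{t-j},\qquad c_j=\lambda^j/|S|. \tag{13}$$
Let $F$ be the matrix that advances its window by one step. It is invertible because $c_w>0$.

For $\lambda=1$, the matrix $F$ is stochastic, irreducible and aperiodic. By the Perron–Frobenius theorem, its eigenvalue 1 is simple and the others have modulus at most some $\mu<1$. For general $\lambda$, all eigenvalues are multiplied by $\lambda$. Fix $\lambda>1$ with $\lambda\mu<1$.

For any complex sequence $\zeta$, define
$$h_t(\zeta)=\sum_{j=0}^{w-1}\ell_j\,\zeta_{t-j},\qquad\ell_j=\lambda^j\,\frac{|\{i\in S:i>j\}|}{|S|}>0 .$$
Then $\ell_0=1$, and comparing coefficients gives
$$h_t(\zeta)=\lambda\,h_{t-1}(\zeta)+\Big(\zeta_t-\sum_{j\in S}c_j\zeta_{t-j}\Big). \tag{14}$$
So $F$ maps the hyperplane $\{h=0\}$ onto itself, and its spectral radius there is at most $\lambda\mu<1$.

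For $t>w$, some position in the window at time $t-1$ lies outside $t-S$, and its weight $\ell_j$ is nonzero. This gives the following property.

**(P)** Any real values on the positions $t-S$ are attained by a real solution of (13) with $h\equiv0$. The same holds for complex values and complex solutions.

**(2) The tasks.** Choose an integer $m\ge K+2w$ such that $\lambda^{4m}\ge2\sqrt2$ and every integer at least $m$ is a sum of elements of $S$. Put $t_k=w+4mk$, and let $N$ be the largest $k$ with $t_k\le T$. We may assume $N\ge1$, since shorter lengths are covered by the zero task and a small $c$. Block $k$ is the interval $(t_{k-1},t_k]$.

For signs $s\in\{\pm1\}^N$, define the accumulated rotation
$$\omega_t=\prod_{k\le N:\ t_{k-1}+m\le t}\exp(\mathrm i\pi s_k/4).$$
The prompt $x=(\zeta_1,\dots,\zeta_w)$ is standard Gaussian on the complex hyperplane $\{h=0\}$. Extend it by (13). The correct steps are
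$$y_t=(v_t,a_t)\in\mathbb C\times\mathbb R,\qquad v_t=\omega_t\zeta_t .$$

The coordinate $a_t$ computes $\operatorname{Re}h_{t_k-m}(v)$ through the mask, as follows. Let $R_k$ be the set of $j\in(t_k-m-w,\,t_k]$ for which $t_k-j$ is a possibly empty sum of elements of $S$. This set contains the window at time $t_k-m$. For each $j\in R_k\setminus\{t_k\}$, fix a successor $\operatorname{next}(j)\in R_k\cap(j+S)$. Let $\gamma_j=\ell_{t_k-m-j}$ on that window, and $\gamma_j=0$ on the rest of $R_k$. Define
$$a_t=\sum_{j:\ \operatorname{next}(j)=t}\big(a_j+\gamma_j\operatorname{Re}v_j\big). \tag{15}$$
In particular, $a_t=0$ outside the sets $R_k$. The successors form a tree rooted at $t_k$, so
$$a_{t_k}=\operatorname{Re}h_{t_k-m}(v).$$
This value is zero on correct chains, because $\omega$ is constant on the window at time $t_k-m$.

**(3) A stable interpolant.** For $t\le w$, let $g$ copy $v_t$ from the prompt and set $a_t=0$. For $t>w$, let it compute $a_t$ by (15) and set
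$$v_t=\omega_t\sum_{j\in S}c_j\,v_{t-j}/\omega_{t-j}. \tag{16}$$
At $t=t_k$, it also subtracts $\lambda^m(1-\mathrm is_k)\,a_{t_k}$ from $v_{t_k}$. This correction vanishes on correct chains. So $g$ is a linear interpolant, with coefficients bounded in terms of $S$ and $K$.

Errors obey the same linear recursion. Consider a block $k$ in which no error is injected, and write $H_t$ for $h_t$ of the error in $v$. Applying (14) to $v/\omega$ gives
$$H_{t_k-m}=\lambda^{3m}\exp(\mathrm i\pi s_k/4)\,H_{t_{k-1}},\qquad H_{t_k}=\lambda^m\big(H_{t_k-m}-(1-\mathrm is_k)\operatorname{Re}H_{t_k-m}\big).$$
Hence $H_{t_k}$ is purely imaginary. If $H_{t_{k-1}}$ was already purely imaginary, then $H_{t_k-m}$ is a real multiple of $1-\mathrm is_k$, and so $H_{t_k}=0$.

After a single injected error, $H$ therefore vanishes once two full blocks have passed. Within $12m+w$ steps, either this has happened or the chain has ended. During those steps the error grows by a bounded factor. Afterwards all corrections vanish, and the error in $v/\omega$ decays geometrically in $\{h=0\}$. By (15), the error in $a$ decays as well. Summing over injection times gives $A(g)\le C$ for every $s$.

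**(4) What every interpolant must do.** Let $f$ be any $C^1$ interpolant. Since the task is linear, differentiating $f_t(z_t(x))=y_t(x)$ gives
$$J_t^f(x)\,z_t(\tilde x)=y_t(\tilde x)\qquad\text{for all prompts }x,\tilde x. \tag{17}$$
Call a window of errors *pure* if $a=0$ and $v$ is purely imaginary on it. We use two consequences of (17).

(a) Let $t_{k-1}<t<t_{k-1}+m$ or $t_{k-1}+2m<t\le t_k$. Then step $t$ maps a pure window $p$ to the pure window $Fp$.

To prove this, use (P) to choose a real solution $\zeta'$ with $h\equiv0$ such that $\mathrm i\zeta'$ matches $p$ on $t-S$. Take $\tilde x=(\mathrm i/\omega_t)(\zeta'_1,\dots,\zeta'_w)$. Its chain has $v_j=\mathrm i\zeta'_j$ wherever $\omega_j=\omega_t$. This includes step $t$, its view, and every position that contributes through (15) to their $a$-coordinates. Those coordinates therefore vanish, and (17) gives the claim.

(b) Let $t_{k-1}+m\le t\le t_{k-1}+2m$. On any window of errors with $a=0$, step $t$ acts by (16) and keeps $a=0$.

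Here step $t$ and its view lie outside all the sets $R_j$. The claim follows from (17) and the complex case of (P).

By (a) and (b), the first half of block $k$ maps a pure window $p$ to $\exp(\mathrm i\pi s_k/4)F^{2m}p$. By (a), the second half maps a pure window $p$ to $F^{2m}p$.

**(5) Averaging over the signs.** Let $f^s$ be the model that the rule returns for the signs $s$. Parametrize prompts by $x'=\omega_Tx$. The law of $x'$ is the same for every $s$, by rotation invariance.

The tokens at times $t\ge t_{k-1}+m$ are functions of $x'$ and $s_{k+1},\dots,s_N$ alone. For $t>t_{k-1}+2m$, the rule sees only the law of such tokens, because $m\ge K+2w$. So for fixed $x'$, neither $f_t^s$ nor the point at which its Jacobian is evaluated depends on $s_1,\dots,s_k$.

Fix $x'$. Inject the error $(\mathrm i,0)$ at step $w$ and no other error. The window $p_0$ at time $t_0$ is pure and has $h=\mathrm i$. We claim that the window at time $t_k$, averaged over $s_1,\dots,s_k$, equals
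$$p_k=2^{-k/2}F^{4mk}p_0$$
for every value of the remaining signs.

Assume this for $k-1$. The Jacobians in block $k$ do not depend on $s_1,\dots,s_{k-1}$. So the average over those signs at the midpoint of the block is $\exp(\mathrm i\pi s_k/4)F^{2m}p_{k-1}$. Averaging over $s_k$ gives the pure window $2^{-1/2}F^{2m}p_{k-1}$. The Jacobians in the second half do not depend on $s_1,\dots,s_k$, and they map this window to $p_k$. This proves the claim.

The average value of $h$ at time $t_N$ thus has modulus $(\lambda^{4m}/\sqrt2)^N\ge2^N$. For each $s$, the modulus of $h$ is at most $A(f^s,x)\sum_j\ell_j$. Integrating over $x'$ shows that some $s$ satisfies
$$\mathbb E_x\,A(f^s,x)\ge\frac{2^N}{\sum_j\ell_j}.$$
Since $N=\lfloor(T-w)/4m\rfloor$, the theorem follows when $\gcd S=1$.

If $\gcd S=q>1$, then $S/q$ has greatest common divisor 1 and omits a lag. Place its construction on the steps divisible by $q$, and set all other steps to zero. The mask does not connect different residue classes, and the zero steps reveal nothing about $s$. The same proof therefore applies. ∎

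**Proof of Corollary 3.5.** Theorem 3.4 gives necessity. If $S=\{q,\dots,kq\}$, each residue class modulo $q$ is a separate chain whose mask is contiguous with lifetime $k$. Minimum-norm least squares is $0$-local and flat, so Theorem 3.1 applies to each class. ∎

### A.5 Proof of Theorem 4.1

Fix a step. Let $\theta^*$ be an interpolating weight vector of least $\ell_p$ norm, and let $\theta^\alpha$ minimize (6). Comparing their objective values shows that $\|\theta^\alpha\|_p\le\|\theta^*\|_p$ and that the squared error of $\theta^\alpha$ tends to zero. So every accumulation point as $\alpha\to0$ is an interpolant of least $\ell_p$ norm. For $p=2$ this interpolant is unique and flat, which proves part 1.

**Part 2.** We use the tasks (9). It suffices to find $b$ for which every minimizer of the $\ell_p$ norm of the coefficients in (10) has $\beta>1$. These minimizers form a compact set, and problem (6) is the same for all $t\ge2$ and all $T$. There are then $\alpha_0>0$ and $\beta_0>1$ such that the coefficient of $y_{t-1}$ is at least $\beta_0$ whenever $\alpha<\alpha_0$. This gives $A(f)\ge\beta_0^{T-1}$.

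The norm is convex in $\beta$, so it is enough that its derivative at $\beta=1$ be negative. For finite $p$, put $\varphi(s)=\operatorname{sign}(s)|s|^{p-1}$. If consecutive $b_k$ are distinct, the $p$-th power of the norm has derivative $p(1-G)$ at $\beta=1$, where
$$G=\sum_{k=1}^wb_{k-1}\,\varphi(b_k-b_{k-1}).$$

For $1\le p<2$, take $b_k=Bk$ for $1\le k\le w-1$. Then
$$G=B^p\Big(\frac{(w-1)(w-2)}2-(w-1)^p\Big).$$

For $2<p<\infty$, take $b_1=B$ and $b_k=3B(w-k)/(w-2)$ for $2\le k\le w$. Then
$$G=B^p\Big(2^{p-1}-\frac{3(w-1)}2\Big(\frac3{w-2}\Big)^{p-1}\Big).$$

In both cases the bracket is positive for large $w$, and a large $B$ then gives $G>1$.

For $p=\infty$, take $w=5$ and $(b_1,\dots,b_4)=(1,3,2,1)$. Near $\beta=1$, the unique largest coefficient in absolute value is $3-\beta$, whose derivative is $-1$.

**Part 3.** Fix $t\ge2$ and write $y_s=\langle c^s,x\rangle$. Let $\psi$ have the entries $(-1,\tfrac57,1,1,1)$ at positions $t-1,\dots,t+3$, and zeros elsewhere. For $s=t-1,t-2,t-3,t-4$, whenever $s\ge1$, the values of $\langle\psi,c^s\rangle$ are
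$$1,\qquad\tfrac27,\qquad-\tfrac{17}{56},\qquad-\tfrac58 .$$
They vanish for smaller $s$.

An interpolant with prompt weights $r$ and step weights $\beta_s$ satisfies $c^t=r+\sum_{s<t}\beta_sc^s$. Pairing with $\psi$ gives
$$\|r\|_1+\sum_{s<t}|\beta_s|\ge\langle\psi,c^t\rangle=\tfrac{83}{28}.$$
Model (2) attains this value. Equality forces $\beta_s=0$ for $s<t-1$ and $r_t=0$, because the corresponding multipliers have modulus less than one. The coefficient of $x_t$ then gives $\beta_{t-1}=8/7$. So (2) is the unique interpolant of least $\ell_1$ norm. ∎

### A.6 Proofs of Propositions 4.2 and 4.3

**Proposition 4.2.** Let $\hat P$ be the law of the prompt and the chain sampled from $\hat p$. Let $\tilde P$ be the corresponding law for $p$.

We claim that, under $\tilde P$, the quantized view and the output of step $t$ have the same joint law as in a quantized correct chain. This holds for $t=1$. The view at step $t+1$ consists of part of the pair at step $t$, together with newly read prompt tokens. In both processes, those tokens are independent of the pair. So the next view has the correct law, and sampling from $p_{t+1}$ completes the induction.

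The chain rule for relative entropy now gives $\mathrm{KL}(\tilde P\,\|\,\hat P)=\mathcal E$. Let $G$ be the event that, for each $t$, the pair at step $t$ is the quantization of $(z_t(x'),y_t(x'))$ for some $x'\in\Omega$, which may depend on $t$. Then $\tilde P(G)=1$, and the data processing inequality gives $\hat P(G)\ge\exp(-\mathcal E)$.

On $G$, we have $\|\hat y_t-y_t(x')\|\le\Delta$. Each token of $\hat z_t$, including the unquantized prompt tokens, is within $2\Delta$ of the corresponding token of $z_t(x')$. Hence the stable interpolant $g$ satisfies
$$\|\hat y_t-g_t(\hat z_t)\|\le(1+2L\sqrt k)\Delta\qquad\text{for all }t,$$
and its stability gives the claim. ∎

**Proposition 4.3.** Put $\gamma=1-1/w$, and give the view at step $t$ the norm $\|z\|_t^2=\sum_{i\in V_t}\gamma^{\mathrm{age}(i)}\|z_i\|^2$. Rescaling coordinates shows that the minimizing Jacobian is $J_t^gP_t$, where $P_t$ is now orthogonal for this norm.

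Set $u_t=(I-P_t)\delta_{V_t}$. At each step, the retained positions age by one and the new token has age zero. The first part of Lemma A.2 therefore gives
$$\|u_{t+1}\|_{t+1}^2\le\gamma\|u_t\|_t^2+\|e_t\|^2 .$$
So $\|u_t\|_t^2\le w$, and $\|u_t\|^2\le\gamma^{-(w-1)}w\le3w$. The last step of the upper bound in Appendix A.2 completes the proof. ∎

## B Discussions

Theorems 3.1 and 3.2 describe minimizers over an unrestricted class of models. They do not show that gradient descent on a transformer reaches those minimizers. The sample size in Theorem 3.2 can also be exponential in the intrinsic dimension of a view. Proposition 4.2 applies to any architecture, but it takes the excess loss as given.

Theorem 3.4 concerns the first-order amplification of exact models, in expectation over prompts. It does not cover training on full rollouts, or restricted model classes that couple distant steps. Theorem 4.1 concerns linear steps and fine grids in the noise model, so it does not contradict the experiments of [1].

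Two questions remain open. One is to classify masks that are neither contiguous nor given by fixed lags. The other is whether any local rule improves on the factor $L\sqrt w$ of Proposition 4.3.
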